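# When Does Swapping Separate? The Euler Characteristic Decides Identifiability in Contrastive Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Analysis splits a representation into a factor common to two datasets and a factor salient to one of them. Recent additive methods learn this split with a swap-consistency loss. Their identifiability theory, however, assumes independent learned codes, which that loss is not known to deliver. We show that topology decides whether the loss suffices. Suppose that the salient attribute can fade continuously to zero, and that the common factor lies on a closed $k$-manifold, generically embedded in dimension at least $4k+1$. Then the training constraints identify the factors **if and only if the manifold has nonzero Euler characteristic**. When the Euler characteristic vanishes, an exact solution can hide the entire common factor in the salient code. Otherwise, we bound the recovery error linearly in the loss. Finally, we prove that swapping convex combinations of salient codes removes the obstruction, and that the number of codes needed is linear in the latent dimension in the worst case.

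## 1 Introduction

**Contrastive Analysis (CA)** starts from a background dataset ($Y=0$) and a target dataset ($Y=1$), such as scans of healthy and diseased tissue. It seeks a *common* code for the variation present in both and a *salient* code for the variation present only in the target.

Diff-CA, by Soumm et al. [1], writes a latent vector as a sum $Z=\hat Z_S+\hat Z_C$ of these two codes. Its authors prove that the sum is the correct one if the salient code vanishes on background samples and the two codes are independent. To promote independence, they add the common code of one sample to the salient code of another, and ask the encoder to recover both summands. Their argument that this yields independence assumes that swapped latents have the same law as real ones [1, App. C.3]. As they point out, no loss enforces that assumption.

In this work, **we ask what the swap constraint identifies without it**. Swapped latents may then leave the data manifold, where nothing else constrains the encoder. Consider a periodic common attribute, such as hue. An encoder could rotate the hue in the common code of each target image and store the correction in the salient code. We show that this error can pass every swap test. On a two-dimensional sphere, by contrast, any such deformation leaves a point fixed. That point yields one correct salient code, and swapping transfers its correctness to all other points.

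We make three contributions.

- **A topological criterion.** Nonzero Euler characteristic gives identifiability for every embedding. Zero Euler characteristic gives complete leakage for generic embeddings (Thm. 1).
- **Linear stability.** In the identifiable case, the squared recovery error of a $\Lambda$-Lipschitz encoder with small loss is at most a multiple of that loss. The worst-case multiple is $\Lambda^{\Theta(k)}$ (Thm. 2).
- **A repair.** Swapping convex combinations of $d$ salient codes identifies every compactly supported additive model in $\mathbb R^d$. Combinations of $(d-3)/4$ codes can fail (Thm. 3).

## 2 Related Works

**Contrastive analysis.** Contrastive VAEs [2] learn separate common and salient latents from dataset labels. The closest result to ours is the identifiability theorem of [1], described above. SAGE [3] uses the same latent swap loss with full-dimensional codes, among other losses, and does not require independence. We know of no earlier criterion for when this loss identifies the factors.

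**Cycle consistency.** Moriakov et al. [4] show that measure-preserving automorphisms produce spurious solutions of CycleGAN. Our spurious solutions also deform the common factor, but additivity rules out every nontrivial deformation that has a fixed point. Wiedemer et al. [5] use a swap loss to extend identifiability beyond the training support. Identifiability on that support comes from assumptions on the generator and decoder. Here the swap loss itself must provide it.

**Topology and geometry.** Topology is known to obstruct the *existence* of good autoencoders [6]. In our setting it determines their *uniqueness*. Our genericity argument is a dimension count like the one for totally skew embeddings [7]. We also use Moser's flow [8], and the idea of applying degree theory to local averages, due to Brezis and Nirenberg [9]. The repair is in the spirit of mixup [10].

## 3 Theoretical Analysis of the Swap Objective

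### 3.1 Additive Model and Exact Separators

We use the additive model of [1] with compact supports, and add a connectedness hypothesis.

- **H1 (Direct sum).** $\mathbb R^d=\mathcal S\oplus\mathcal C$ and $Z=Z_S+Z_C$. The factors are independent, with laws $\nu,\mu$ and compact supports $A\subset\mathcal S$, $M\subset\mathcal C$.
- **H2 (Weak label).** $Y=\mathbf 1\{Z_S\ne0\}$ and $0<\mathbb P(Y=0)<1$.
- **H3 (Fading).** $A$ is connected.

Since $0\in A$, H3 describes an attribute that can shrink to nothing, such as a lesion or a smile.

A *separator* is a continuous map $E=(E_S,E_C):\mathbb R^d\to\mathbb R^d\times\mathbb R^d$, with codes $(\hat Z_S,\hat Z_C)=E(Z)$. Superscripts $a,b$ denote independent samples. We call $E$ *exact* if it satisfies the four constraints that the Diff-CA losses aim at:

1. **Reconstruction:** $\hat Z_S+\hat Z_C=Z$ a.s.
2. **Pinning:** $\hat Z_S=0\iff Y=0$ a.s.
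3. **Alignment:** $\hat Z_C$ is independent of $Y$.
4. **Swap consistency:** $E(\hat Z_C^a+\hat Z_S^b)=(\hat Z_S^b,\hat Z_C^a)$ a.s.

The linear projections onto $\mathcal S$ and $\mathcal C$ form an exact separator. The model is *identifiable* if every exact separator has $(\hat Z_S,\hat Z_C)=(Z_S,Z_C)$ a.s.

### 3.2 Identifiability

We write $\chi$ for the Euler characteristic. A closed manifold is smooth, compact, without boundary and of positive dimension.

> **Theorem 1 (Topological criterion).** Assume H1–H3.
>
> **(a)** If $M$ is homeomorphic to a finite simplicial complex and $\chi(M)\neq0$, the model is identifiable.
>
> **(b)** Let $N$ be a closed connected $k$-manifold with $\chi(N)=0$, or let $N=S^1\times[0,1]^{k-1}$. Let $\mu$ be the image of a smooth positive density on $N$ under $\varphi:N\to\mathcal C$, where $\dim\mathcal C\ge4k+1$. For every $\varphi$ in an open dense subset of $C^\infty(N,\mathcal C)$, there is an exact Lipschitz separator for which $Z_C$ is a.s. a function of $\hat Z_S$ on $\{Y=1\}$.

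The proof is in App. A.1–A.3. For generically embedded closed connected manifolds, identifiability is therefore equivalent to $\chi\ne0$. It holds for even-dimensional spheres and fails for tori, for $SO(3)$, and for every odd $k$. A cube of common attributes is always identifiable, but making just one of them periodic generically destroys identifiability. Neither H3 in (a) nor genericity in (b) can be dropped (App. A.6).

In case (a), the distributional assumption of [1] and the independence of the codes both follow from the four constraints. In case (b), independence fails as badly as possible: on target samples, the salient code determines the whole input.

Diff-CA also penalizes small salient codes through the term $\mathbb E[\mathbf 1_{Y=1}e^{-|\hat Z_S|^2}]$. If $\mathcal S\perp\mathcal C$, every exact separator has $|\hat Z_S|^2=|Z_S|^2+|\hat Z_C-Z_C|^2$, because $\hat Z_C\in M$. This term then strictly prefers each spurious solution to the true one.

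### 3.3 Stability

Trained separators satisfy the constraints only approximately. Let $\hat\mu_j$ be the law of $\hat Z_C$ given $Y=j$. Measuring alignment in the Wasserstein distance $W_2$, we set

$$
\mathcal L=\mathbb E|\hat Z_S+\hat Z_C-Z|^2+\mathbb E\big[\mathbf 1_{Y=0}|\hat Z_S|^2\big]+W_2^2(\hat\mu_0,\hat\mu_1)+\mathcal L_{cyc},
$$

$$
\mathcal L_{cyc}=\mathbb E\big|E(\hat Z_C^a+\hat Z_S^b)-(\hat Z_S^b,\hat Z_C^a)\big|^2,\qquad 
\mathrm{Err}=\mathbb E\big|E(Z)-(Z_S,Z_C)\big|^2 .
$$

> **Theorem 2 (Linear stability).** Assume H1–H3. Let $M$ be a closed connected $k$-dimensional submanifold with $\chi(M)\ne0$, on which $\mu$ has a smooth positive density.
>
> **(a)** There is a constant $C$, depending only on the model, with the following property. For each $\Lambda\ge1$ there is $\delta_\Lambda>0$ such that every $\Lambda$-Lipschitz separator with $\mathcal L\le\delta_\Lambda$ satisfies
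> $$\mathrm{Err}\le C\Lambda^{2k+2}\,\mathcal L .$$
>
> **(b)** Every such manifold has an embedding for which the following holds, with a model-dependent $c>0$. For all large $\Lambda$, there are $\Lambda$-Lipschitz separators with arbitrarily small $\mathcal L>0$ and $\mathrm{Err}\ge c\Lambda^{k/2}\mathcal L$.

The proof is in App. A.4. A single fixed point is not enough for (a), because a mean-square loss barely sees it. We instead find a ball, of radius independent of the loss, on which the salient code is accurate on average. Part (b) shows that the exponent must grow linearly with the intrinsic dimension.

## 4 Methodology: Convex Swaps

Even when no salient code is correct, the correct one lies in the convex hull of the learned ones. This suggests a modified loss. Draw independent samples $a,b_1,\dots,b_m$, and independent weights $w$ uniformly from the simplex. Put $\tilde Z_S=\sum_iw_i\hat Z_S^{b_i}$ and

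$$
\mathcal L_{cyc}^{(m)}=\mathbb E\big|E(\hat Z_C^a+\tilde Z_S)-(\tilde Z_S,\hat Z_C^a)\big|^2 .
$$

This loss vanishes for the linear projections. Once a minibatch is encoded, it needs one more encoder evaluation per mixed latent, as the ordinary swap does.

> **Theorem 3 (Convex swaps).**
>
> **(a)** Assume only H1–H2, and let $m>\dim\mathcal C$, for instance $m=d$. Every separator satisfying constraints 1–3 and $\mathcal L_{cyc}^{(m)}=0$ recovers the true factors.
>
> **(b)** For every $m\ge1$, this conclusion fails for some model satisfying H1–H3 with $d=4m+3$.

The proof is in App. A.5. In particular, enforcing consistency along interpolations between two salient codes does not suffice.

## 5 Conclusion and Future Work

For fading attributes and generically embedded closed manifolds, swap consistency identifies the additive factors exactly when the Euler characteristic is nonzero. Recovery is then linearly stable. Convex swaps give identifiability whatever the topology.

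These results concern population losses and separators with no architectural restriction. The implementation in [1] restricts the salient code to one token, and [3] adds further penalties. Either may exclude some spurious solutions, and we have not tested whether training finds them. We also leave open the exact exponent in Theorem 2 and the least dimension for which Theorem 1(b) holds.

## References

[1] M. Soumm, A. Fournier Montgieux, Y. He, P. Gori, A. Newson. Diff-CA: Separating common and salient factors with diffusion models. arXiv:2606.06120, 2026.

[2] A. Abid, J. Zou. Contrastive variational autoencoder enhances salient features. arXiv:1902.04601, 2019.

[3] S. Liang et al. SAGE: Salient factor discovery and generation with visual foundation representations. arXiv:2609.39635, 2026.

[4] N. Moriakov, J. Adler, J. Teuwen. Kernel of CycleGAN as a principle homogeneous space. ICLR, 2020.

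[5] T. Wiedemer, J. Brady, A. Panfilov, A. Juhos, M. Bethge, W. Brendel. Provable compositional generalization for object-centric learning. ICLR, 2024.

[6] P. de Haan, L. Falorsi. Topological constraints on homeomorphic auto-encoding. arXiv:1812.10783, 2018.

[7] M. Ghomi, S. Tabachnikov. Totally skew embeddings of manifolds. *Math. Z.* 258, 2008.

[8] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

[9] H. Brezis, L. Nirenberg. Degree theory and BMO, Part I. *Selecta Math.* 1, 1995.

[10] H. Zhang, M. Cisse, Y. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018.

## Appendix A: Theory

We use four classical theorems.

- **Lefschetz.** On a finite simplicial complex with $\chi\ne0$, every self-map homotopic to the identity has a fixed point.
- **Hopf.** A closed connected manifold has a nowhere-zero continuous (equivalently, smooth) tangent field if and only if $\chi=0$.
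- **Whitney.** Embeddings of a compact $k$-manifold are open and dense among its smooth maps to $\mathbb R^n$ when $n\ge2k+1$.
- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

Positive constants $c,C$ may change from line to line. They depend only on the model and on a fixed vector field.

### A.1 Proof of Theorem 1(a)

**Step 1: The swap identity.** This step uses only H1–H2. The pair $(Z_S,Z_C)$ has support $A\times M$, so almost sure identities between continuous functions hold on all of $A\times M$. Reconstruction and pinning give $E(x)=(0,x)$ for $x\in M$. Thus $\hat\mu_0=\mu$, and alignment gives $\hat Z_C\sim\mu$. Consequently

$$T_s(y):=E_C(s+y),\qquad s\in A,\ y\in M,$$

defines a continuous family of maps $T_s:M\to M$ with $T_0=\mathrm{id}$. Write $L_s(y)=y-T_s(y)$ for the leakage, so that $E_S(s+y)=s+L_s(y)$. Swap consistency with $Z^a=x$ and $Z^b=s+y$ gives

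$$
E\big(s+x+L_s(y)\big)=\big(s+L_s(y),\,x\big)\qquad(s\in A,\ x,y\in M).\tag{1}
$$

**Step 2: One fixed point suffices.** Sufficiently close maps into a finite complex are homotopic. The homotopy class of $T_s$ is therefore locally constant in $s$, and by H3 it is the class of the identity. By Lefschetz, for each $s$ there is $y$ with $L_s(y)=0$. Inserting this $y$ in (1) gives $E(s+x)=(s,x)$ for all $x\in M$. ∎

Of the pinning constraint, we used only the implication $Y=0\Rightarrow\hat Z_S=0$.

### A.2 Separators from Vector Fields

Let $M$ be a smoothly embedded closed manifold, let $\mu$ have a smooth positive density on it, and let $\xi:M\to\mathcal C$ be a smooth tangent field. We also allow $M\cong S^1\times[0,1]^{k-1}$ with $\xi$ tangent to the circles. In that case, smooth objects extend slightly past the boundary, and $T_xM$ is the full $k$-dimensional tangent space.

Take divergences with respect to $\mu$. For small $|t|$, put $q_t=1-t\operatorname{div}\xi>0$, and let $F_t$ be the flow of the time-dependent field $\xi/q_t$, with $F_0=\mathrm{id}$. The continuity equation $\partial_tq_t+\operatorname{div}(q_t\cdot\xi/q_t)=0$ holds, so

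$$
(F_t)_\#\mu=(1-t\operatorname{div}\xi)\,\mu.\tag{2}
$$

By H2–H3, the norms of the points of $A$ fill an interval $[0,R]$ with $R>0$. Choose $a\in(0,R)$ with $\mathbb P(|Z_S|=a)=0$, and set

$$\tau(s)=\alpha\,(|s|-a)_+-\beta\,|s|\,(a-|s|)_+ .$$

The functions multiplying $\alpha$ and $\beta$ both have positive $\nu$-integral. We can thus fix $\alpha,\beta>0$ with $\int\tau\,d\nu=0$ and $|\tau|\le1$ on $A$. The function $\tau$ is Lipschitz, $\tau(0)=0$, and $\tau(Z_S)\ne0$ a.s. on $\{Y=1\}$.

> **Lemma 1.** Let $K\subset G\subset M$, with $K$ compact and $G$ open in $M$. Suppose that, for some $\gamma\in(0,1]$,
> $$|\xi(y)-\xi(y')-v|\ge\gamma|y-y'|\qquad(y,y'\in G,\ x\in M,\ v\in T_xM).\tag{3}$$
> Then for all sufficiently small $\varepsilon>0$ there is a $(C/\gamma)$-Lipschitz separator satisfying constraints 1–3, with
> $$\hat Z_C=F_{\varepsilon\tau(Z_S)}(Z_C),\qquad \mathcal L_{cyc}\le C\varepsilon^2\big(1-\mu(K)\big).$$
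> The constant $C$ does not depend on $K,G,\gamma,\varepsilon$.

*Proof.* Put $T_s=F_{\varepsilon\tau(s)}$ and $L_s=\mathrm{id}-T_s$, so that $|L_s|\le C\varepsilon$. Call $(s,x,y)\in A\times M\times M$ a *data triple* if $x=T_s(y)$, and a *swap triple* if $x,y\in K$. To each triple associate the point $z=s+x+L_s(y)$.

**Step 1: The leakage is a Lipschitz function of $z$.** Take two triples, each of either kind, and let $\delta=|z-z'|$. We claim that

$$|L_s(y)-L_{s'}(y')|\le C\delta/\gamma.\tag{4}$$

Projecting onto $\mathcal S$ along $\mathcal C$ gives $|s-s'|\le C\delta$, hence $|L_s(y')-L_{s'}(y')|\le C\delta$. With $u=L_s(y)-L_s(y')$, it follows that $|x-x'+u|\le C\delta$. It remains to show that $|u|\le C\delta/\gamma$.

Write $t=\varepsilon\tau(s)$. Since $F_t=\mathrm{id}+t\xi+O(t^2)$ in the $C^1$ norm,

$$u=-t\big(\xi(y)-\xi(y')\big)+O(t^2|y-y'|),\qquad |u|\le C|t||y-y'|.\tag{5}$$

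If both triples are data triples, then $z=s+y$ and $z'=s'+y'$. Thus $|y-y'|\le C\delta$, and (5) concludes. If $|x-x'|\ge2|u|$, then $|u|\le|x-x'+u|\le C\delta$.

In the remaining case, at least one triple is a swap triple, and $|x-x'|<2|u|\le C\varepsilon$. All of $x,x',y,y'$ then lie within $C\varepsilon$ of $K$, so $y,y'\in G$ for small $\varepsilon$. By Taylor's formula, some $v\in T_xM$ satisfies

$$|x-x'-v|\le C|x-x'|^2\le Ct^2|y-y'|.$$

Here $t\neq0$, since $u\ne0$. Applying (3) to $v/t$ and using (5), we obtain, for small $\varepsilon$,

$$C\delta\ge|x-x'+u|\ge(\gamma-C\varepsilon)\,|t|\,|y-y'|\ge c\gamma|u|.$$

This proves (4).

**Step 2: The separator.** By (4) and Kirszbraun, some $(C/\gamma)$-Lipschitz map $\ell:\mathbb R^d\to\mathcal C$ satisfies $\ell(z)=L_s(y)$ for all data and swap triples. After projecting its values onto a ball, we also have $|\ell|\le C\varepsilon$. Let $\Pi$ be the projection onto $\mathcal C$ along $\mathcal S$, and define

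$$E_C=\Pi-\ell,\qquad E_S=\mathrm{id}-E_C.$$

**Step 3: The constraints.** Reconstruction holds by definition. Data triples give $E(s+y)=(s+L_s(y),T_s(y))$. Pinning follows because $L_0=0$ and $L_s(y)\in\mathcal C$. The variable $\tau(Z_S)$ has mean zero given either value of $Y$, so (2) gives $\hat\mu_0=\hat\mu_1=\mu$.

With probability $\mu(K)^2$, the triple $(Z_S^b,\hat Z_C^a,Z_C^b)$ is a swap triple and the swap residual is zero. Otherwise the residual is at most $C\varepsilon$. ∎

Next we show that cubic features are enough to obtain (3). Let $N\subset\mathbb R^n$ be a manifold of either type above, with a smooth tangent field $\eta$. Write $\eta f(y)=df_y(\eta(y))$. For $x,y,y'\in N$ and $v\in T_xN$, define the linear functional

$$\Delta f=\eta f(y)-\eta f(y')-df_x(v).$$

Let $\Psi$ be the embedding whose coordinates are all monomials on $\mathbb R^n$ of degree 1, 2 or 3.

> **Lemma 2.** For all $x,y,y',v$, we have $|\Delta\Psi|\ge c\,\min(|\eta(y)|,|\eta(y')|)^2\,|y-y'|$.

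*Proof.* Put $h=|y-y'|$. By symmetry, assume that $\rho:=|y-x|\ge|y'-x|$. Three sufficiently thin equatorial bands cannot cover the sphere. Hence some unit vector $w$ satisfies $|\langle w,b\rangle|\ge c|b|$ for each $b\in\{\eta(y),\,y-x,\,y-y'\}$. Take polynomials $f_1,f_2$ without constant term such that

$$\nabla f_1(z)=\langle w,z-x\rangle\,w,\qquad\nabla f_2(z)=\langle w,z-x\rangle\langle w,z-y'\rangle\,w .$$

They have degree at most 3 and bounded coefficients, so $|\Delta f_i|\le C|\Delta\Psi|$. Direct computation gives

$$
\begin{aligned}
\Delta f_1&=\langle w,\eta(y)\rangle\langle w,y-y'\rangle+\langle w,\eta(y)-\eta(y')\rangle\langle w,y'-x\rangle,\\
\Delta f_2&=\langle w,\eta(y)\rangle\langle w,y-x\rangle\langle w,y-y'\rangle .
\end{aligned}
$$

Thus $|\eta(y)|h\le C|\Delta\Psi|+C\rho h$ and $|\eta(y)|\rho h\le C|\Delta\Psi|$. Multiply the first inequality by the bounded quantity $|\eta(y)|$ and insert the second. ∎

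### A.3 Proof of Theorem 1(b)

Embed $N$ in some $\mathbb R^n$ and fix a nowhere-zero smooth tangent field $\eta$. Hopf's theorem provides one if $N$ is closed. On $S^1\times[0,1]^{k-1}$, take the rotation field. Let $\mathcal U$ be the set of embeddings $\varphi:N\to\mathcal C$ for which some $\gamma>0$ satisfies

$$|\Delta\varphi|\ge\gamma\,(|y-y'|+|v|)\qquad\text{for all }x,y,y',v.$$

This set is open, because $|\Delta f|\le C\|f\|_{C^2}(|y-y'|+|v|)$ for every smooth $f$.

**Step 1: Reduction to two nonvanishing conditions.** An embedding $\varphi$ lies in $\mathcal U$ provided that, for all $(x,v)\in TN$:

- (i) $\Delta\varphi\ne0$ whenever $y\ne y'$;
- (ii) $d(\eta\varphi)_y(w)-d\varphi_x(v)\ne0$ whenever $(y,w)\in TN$ and $w\ne0$.

Indeed, suppose that $|\Delta\varphi|/(|y-y'|+|v|)\to0$ along a sequence. Since $\varphi$ is an immersion, $|\Delta\varphi|\ge c|v|-C|y-y'|$, so $v/|y-y'|$ is eventually bounded. Pass to a subsequence along which $x$, $y$, $y'$, $v/|y-y'|$ and $(y-y')/|y-y'|$ converge. The limit violates (i) if $y$ and $y'$ have different limits, and (ii) otherwise.

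**Step 2: Density.** The functionals $\lambda_\theta$ appearing in (i) and (ii) are smoothly parametrized by finitely many manifolds $\Theta$ of dimension at most $4k$. None of them vanishes on $\Psi$. For (i), this is Lemma 2. For (ii), apply Lemma 2 with $v$ replaced by $hv$ and $y'=y-hw+O(h^2)$, divide by $h$, and let $h\to0$. At boundary points, use a slightly larger $N$.

Let $\mathcal P$ be the space of $\mathcal C$-valued polynomials of degree at most 3, and fix an embedding $\varphi$. The map

$$\Theta\times\mathcal P\to\mathcal C,\qquad(\theta,Q)\mapsto\lambda_\theta(\varphi+Q)$$

is a submersion, since it is affine and surjective in $Q$. Its zero set is a manifold of dimension at most $\dim\mathcal P+4k-\dim\mathcal C<\dim\mathcal P$. The projection of this set to $\mathcal P$ therefore has measure zero. Hence $\varphi+Q\in\mathcal U$ for almost every small $Q$. By Whitney, $\mathcal U$ is dense.

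**Step 3: Complete leakage.** For $\varphi\in\mathcal U$, the field $\xi=d\varphi(\eta)$ on $M=\varphi(N)$ satisfies (3) with $K=G=M$ and some $\gamma>0$. Lemma 1 gives an exact Lipschitz separator. By (5), and (3) with $v=0$,

$$|L_s(y)-L_s(y')|\ge(\gamma-C\varepsilon)\,\varepsilon|\tau(s)|\,|y-y'|.$$

For small $\varepsilon$, the map $L_s$ is thus injective whenever $\tau(s)\ne0$. The code $\hat Z_S$ has components $Z_S$ in $\mathcal S$ and $L_{Z_S}(Z_C)$ in $\mathcal C$. It therefore determines $Z_C$ a.s. on $\{Y=1\}$. ∎

### A.4 Proof of Theorem 2

**Part (a).** Since $\chi(M)\neq0$, we have $k\ge2$. Put $r=c_0/\Lambda$, where the small constant $c_0$ is fixed in Step 4. Until then, the constants $C$ do not depend on $c_0$.

**Step 1: Uniform smallness.** If $\delta_\Lambda$ is small enough, then $|E_S(s+y)-s|\le r$ on $A\times M$. Otherwise, take $\Lambda$-Lipschitz separators that violate this bound and have $\mathcal L\to0$. They converge to $x\mapsto(0,x)$ in $L^2(\mu)$, so they are locally uniformly bounded. By Arzelà–Ascoli, a subsequence converges locally uniformly to a separator with $\mathcal L=0$. By App. A.1, this limit has $E_S(s+y)=s$ on $A\times M$, a contradiction.

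**Step 2: The loss at a fixed salient value.** Fix $s\in A$ and set $g(z)=E_S(s+z)-s$. This map is $\Lambda$-Lipschitz on $\mathbb R^d$, and $|g|\le r$ on $M$. For $x,y\in M$, define

$$b(y)=\operatorname{dist}(y-g(y),M),\quad p(x)=|E_C(x)-x|,\quad e(x,y)=\big|g\big(E_C(x)+g(y)\big)-g(y)\big|.$$

Then

$$|g(x+g(y))-g(y)|\le e(x,y)+\Lambda p(x).\tag{6}$$

Let $\mathcal L_s=\int(b^2+p^2)\,d\mu+\iint e^2\,d\mu\,d\mu$. Since $\mathbb P(Y=0)>0$, the following observations give $\int\mathcal L_s\,d\nu(s)\le C\mathcal L$.

- The reconstruction and pinning residuals on background samples bound $p$.
- The function $e$ is the salient part of the swap residual when $Z^a=x$ and $Z^b=s+y$.
- We have $b\le|Z-\hat Z_S-\hat Z_C|+\operatorname{dist}(\hat Z_C,M)$. Given either value of $Y$, the last term has $L^2$ norm at most $\|p\|_{L^2(\mu)}+W_2(\hat\mu_0,\hat\mu_1)$.

**Step 3: A ball on which the mean error is small.** For $z\in M$, let $\mu_z$ be the probability measure proportional to $(r-|y-z|)_+\,\mu(dy)$. It depends continuously on $z$, and $\mu_z\le Cr^{-k}\mu$. Let $P_z$ be the orthogonal projection onto $T_zM$. By Hopf's theorem, the continuous tangent field $z\mapsto P_z\int g\,d\mu_z$ vanishes at some point $z$. Fix this point, and write

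$$B=M\cap B(z,r),\qquad\bar g=\int g\,d\mu_z,\qquad\|g\|^2=\int|g|^2d\mu_z.$$

Let $x,y\in B$, and let $y^*$ be the point of $M$ nearest to $y-g(y)$. Since $b(y)\le|g(y)|$, we have $|y-y^*|\le2|g(y)|\le2r$. Within distance $4r$ of $x$, the manifold lies in a graph over $T_xM$ of slope at most $Cr$. Applying this to the chord $y-y^*$ gives

$$|(I-P_x)g(y)|\le Cr|g(y)|+b(y).\tag{7}$$

Take $x=z$ and average over $y$. Since $P_z\bar g=0$, we obtain

$$|\bar g|^2\le Cr^2\|g\|^2+Cr^{-k}\mathcal L_s.\tag{8}$$

**Step 4: Swapping bounds the oscillation on this ball.** Let $\pi$ be the nearest-point projection onto $M$, which is smooth near $M$. For $x,y\in B$, put $\tilde x=\pi(x-g(y))$. Taylor's formula and (7) give

$$|\tilde x+g(y)-x|\le|(I-P_x)g(y)|+C|g(y)|^2\le Cr|g(y)|+b(y).$$

Compare both $g(x)$ and $g(y)$ with $g(\tilde x+g(y))$. By the Lipschitz bound and (6),

$$|g(x)-g(y)|\le Cc_0|g(y)|+\Lambda b(y)+e(\tilde x,y)+\Lambda p(\tilde x).$$

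For fixed $y$, the map $x\mapsto\pi(x-g(y))$ on $M$ is within $Cr$ of the identity in the $C^1$ norm. For small $c_0$, it is a diffeomorphism that pushes $\mu$ to a measure bounded by $2\mu$. Squaring the last inequality and integrating against $\mu_z\otimes\mu_z$ therefore gives

$$2\|g\|^2-2|\bar g|^2\le Cc_0^2\|g\|^2+C\big(\Lambda^2r^{-k}+r^{-2k}\big)\mathcal L_s .$$

Insert (8), and fix $c_0$ small enough to absorb the terms in $\|g\|^2$. Since $k+2\le2k$,

$$\|g\|^2\le C\Lambda^{2k}\mathcal L_s.\tag{9}$$

**Step 5: From the ball to the manifold.** For every $x\in M$ and $y\in B$, (6) gives

$$|g(x)|\le(\Lambda+1)|g(y)|+e(x,y)+\Lambda p(x).$$

Square and integrate against $\mu(dx)\mu_z(dy)$. By (9), $\int|g|^2d\mu\le C\Lambda^{2k+2}\mathcal L_s$. Integrating over $s$ yields $\mathbb E|\hat Z_S-Z_S|^2\le C\Lambda^{2k+2}\mathcal L$. Finally,

$$|\hat Z_C-Z_C|\le|\hat Z_S-Z_S|+|\hat Z_S+\hat Z_C-Z|,$$

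which proves (a).

**Part (b).** Realize the manifold as $N\subset\mathbb R^n$ and take $M=\Psi(N)$. Let $\eta$ be the gradient of a Morse function on $N$, and put $\xi=d\Psi(\eta)$. For small $r>0$, set

$$G=\Psi(\{|\eta|>r\}),\qquad K=\Psi(\{|\eta|\ge2r\}).$$

The zeros of $\eta$ are nondegenerate, so $1-\mu(K)\le Cr^k$. Lemma 2 gives (3) with $\gamma=cr^2$. For all small $\varepsilon$, Lemma 1 then provides a $C_1r^{-2}$-Lipschitz separator with

$$\mathcal L=\mathcal L_{cyc}\le C\varepsilon^2r^k,\qquad\mathrm{Err}=2\varepsilon^2\int\tau^2d\nu\int|\xi|^2d\mu+O(\varepsilon^3)\ge c\varepsilon^2 .$$

Its loss is positive by Theorem 1(a). Choosing $r=(C_1/\Lambda)^{1/2}$ gives $\mathrm{Err}\ge c\Lambda^{k/2}\mathcal L$. ∎

### A.5 Proof of Theorem 3

**Part (a).** As in App. A.1, constraints 1–3 give continuous maps $T_s:M\to M$ and $L_s=\mathrm{id}-T_s:M\to\mathcal C$. Along an orbit of $T_s$, the leakage telescopes:

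$$\frac1n\sum_{j=0}^{n-1}L_s(T_s^jy)=\frac{y-T_s^ny}{n}\longrightarrow0 .$$

The convex hull of $L_s(M)$ is compact, so it contains $0$. By Carathéodory's theorem in $\mathcal C$, there are $y_1,\dots,y_m\in M$ and convex weights $w_i$ with $\sum_iw_iL_s(y_i)=0$. Equivalently, $\sum_iw_iE_S(s+y_i)=s$.

By continuity, the convex swap identity holds for all weights and all samples in the support. Taking $Z^a=x\in M$ gives $E(s+x)=(s,x)$.

**Part (b).** Take $\mathcal S=\mathbb R$, $\nu=\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$ and $\mathcal C=\mathbb C^{2m+1}$. Let $\mu$ be the image of the uniform law on $\mathbb R/2\pi\mathbb Z$ under

$$\varphi(y)=(e^{iy},e^{2iy},\dots,e^{(2m+1)iy}).$$

For angles $x,y_j$, values $s_j\in[0,1]$ and convex weights $w_j$, consider the point

$$z=\Big(\sum_{j=1}^mw_js_j,\ \ \varphi(x)+\sum_{j=1}^mw_j\big[\varphi(y_j)-\varphi(y_j+s_j/m)\big]\Big).\tag{10}$$

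**Step 1: $z$ determines $x$.** Suppose that primed parameters give the same point. On the circle, define

$$f=\sum_jw_j\mathbf 1_{[y_j,\,y_j+s_j/m]}-\sum_jw'_j\mathbf 1_{[y'_j,\,y'_j+s'_j/m]} .$$

Equality of the first components in (10) gives $\int f=0$. The arcs have total length at most $2<2\pi$, so $f$ vanishes on a set of positive length.

Let $Df$ be the distributional derivative of $f$. The real measure $\sigma=\delta_x-\delta_{x'}+Df$ has total mass zero and at most $4m+2$ atoms. Equality of the second components shows that its Fourier coefficients of orders $-(2m+1),\dots,2m+1$ vanish. Since Vandermonde matrices with distinct nodes are invertible, $\sigma=0$.

If $x\ne x'$, then $f$ is a.e. constant on each of the two arcs between $x$ and $x'$, and the two constants differ by 1. One of them is zero, which contradicts $\int f=0$. Hence $x=x'$.

**Step 2: The separator.** The parameter space is compact, so $z\mapsto\varphi(x)$ is continuous on the compact set of points (10). Extend it by Tietze's theorem to a continuous map $E_C:\mathbb R^d\to\mathcal C$, and put $E_S=\mathrm{id}-E_C$.

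The data point $(s,\varphi(y))$ has the form (10), with $x=y+s/m$ and all $(s_j,y_j)=(s,y)$. Its common code is therefore $\varphi(y+s/m)$, which is wrong for every $s>0$. Reconstruction and pinning hold, and alignment follows from rotation invariance. Every convex swap has the form (10) with $\varphi(x)=\hat Z_C^a$, so $\mathcal L_{cyc}^{(m)}=0$. ∎

### A.6 The Hypotheses of Theorem 1 Are Needed

**Genericity.** A round circle $M$ is identifiable, although $\chi(M)=0$. By (1), no difference $L_s(y)-L_s(y')$ can equal a nonzero chord $x'-x$. These differences are parallel to the plane of the circle, and every short vector parallel to that plane is a chord. The continuous map $L_s$ is therefore locally constant, hence constant. Since $M-L_s\subset M$ and $M$ is compact, $L_s=0$.

**Fading.** Let $A=\{0,s_1\}$. Let $\mu$ be the image of the uniform law on $S^2$ under the map $\varphi$ listing all monomials of degree at most 5. Here $\chi(M)=2$.

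Polynomials of degree at most 5 interpolate arbitrary values at six points. Hence $\varphi(x)+\varphi(y)-\varphi(-y)$ determines the measure $\delta_x+\delta_y-\delta_{-y}$. This measure determines $x$: either it has a negative atom at $-y$, or it equals $\delta_y$ and $x=-y$. As in App. A.5, there is a continuous $E_C$ with

$$E_C(\varphi(x))=E_C\big(s_1+\varphi(x)+\varphi(y)-\varphi(-y)\big)=\varphi(x).$$

With $E_S=\mathrm{id}-E_C$, this separator is exact, and it assigns the antipodal common code to every target sample.
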